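# Logical Differencing with Fixed Effects of Arbitrary Dimension: Near-Minimax Estimation of Homophily under Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies dyadic network formation when the linking probability is an unknown, nonseparable function of a covariate index and two fixed effects. The function has positive slope in the index. The fixed effects may have any dimension and need not enter monotonically or continuously. We assume overlap: an unidentified fraction $\kappa$ of the population has covariates that are uniform on a known region and independent of its fixed effects. We also impose a condition on the covariates, which absolute and squared differences in continuous characteristics satisfy. The direction of the index coefficient can then be estimated at the rate $(n\rho)^{-1/2}$, where $n$ is the number of individuals and $\rho$ is the known order of the linking probabilities. In dense networks this is the root-$n$ rate. A lower bound on $\kappa$ yields confidence sets that are valid in finite samples. When the slope is bounded below by a small constant and $2/(n\rho)\le\kappa\le1/6$, the minimax risk is $(\kappa n\rho)^{-1/2}$ up to logarithmic factors. The lower bound holds even for a known linear link.

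## 1 Introduction

This paper asks how accurately homophily on observed characteristics can be measured from one network when very little is assumed about the unobserved ones. The question is natural under *nontransferable utilities* (NTU), where a link needs the agreement of both parties. Gao, Li and Xu (2023, henceforth GLX) illustrate this setting with the model

$$
D_{ij}=\mathbb 1\{W_{ij}'\beta_0+A_i\ge\epsilon_{ij}\}\cdot\mathbb 1\{W_{ij}'\beta_0+A_j\ge\epsilon_{ji}\}. \tag{1}
$$

Here $D_{ij}$ indicates a link, $W_{ij}=w(X_i,X_j)$ is built from observed characteristics, $A_i$ is unobserved, and the distribution of the shocks is unknown. Their *logical differencing* rests on the fact that the scalars $A_i$ and $A_j$ are ranked. If $i$ is more popular than $j$ in one group and less popular in another, the fixed effects cannot explain both comparisons, so the index must explain one.

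People also differ in *whom* they like. A model that allows for this is

$$
D_{ij}=\mathbb 1\{W_{ij}'\beta_0+u(A_i,A_j)\ge\epsilon_{ij}\}\cdot\mathbb 1\{W_{ij}'\beta_0+u(A_j,A_i)\ge\epsilon_{ji}\}, \tag{2}
$$

where $u$ is unknown and $A_i$ lists tastes, traits and hidden group memberships. In (2), a reversal of popularity may be due entirely to the fixed effects. Matching individuals with similar fixed effects is also of limited help, since close matches need not exist when $A_i$ has many coordinates.

We show that the dimension of $A_i$ is nevertheless no obstacle. Our model contains (2) and requires monotonicity only in the index. Its main restriction is *overlap*: the joint distribution of $(X_i,A_i)$ has a component of mass $\kappa$ in which $X_i$ is uniform on a known region and independent of $A_i$. We do not know who belongs to this component. Let $\rho$ be a known upper bound on the linking probabilities. Suppose that their slope in the index is at least a fixed multiple of $\rho$, and that the covariates satisfy a rank-type condition, which we verify for the usual distance measures. We construct an estimator of the unit vector $\beta_0$ with

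$$
\mathbb E\|\hat\beta-\beta_0\|\le C\sqrt{\frac{\log(e/\kappa)}{\kappa n\rho}} .
$$

The constant does not depend on the space of fixed effects. Conversely, if the slope bound is small and $2/(n\rho)\le\kappa\le1/6$, every estimator has worst-case risk at least

$$
\frac{c}{\sqrt{\kappa n\rho}\,\log^2(\kappa n)} .
$$

Up to logarithms, the effective sample size is therefore the number of links that one individual has to the overlap component.

The estimator applies logical differencing to groups. Call the overlap component the *reference group*. Each individual's popularity within that group is increasing in the true index, whatever her own fixed effect. We search for a coefficient $\beta$ and a reweighting of the sample with the same property. The reweighting that we find need not resemble the reference group. However, the links *between* the two groups must respect the true index when read from one side, and the candidate index when read from the other. If $\beta\ne\beta_0$, the two readings imply that some linking rate is strictly larger than itself. A quantitative version of this contradiction gives the rate, and no fixed effect is ever estimated or matched.

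This paper contributes to the literature on dyadic models of a single large network. Graham (2017), Toth (2017), Candelaria (2020) and Gao (2020) study scalar fixed effects, chiefly in additive form. Under NTU, Li, Shi and Zheng (2026) obtain efficient estimation at the dyadic rate $1/n$ with scalar effects and a known link, and Chen and Wu (2026) derive moment restrictions for the logistic case. GLX allow an unknown nonseparable link that is monotone in scalar effects. They prove consistency in dense networks and leave the rate open, noting that it might be slower than $n^{-1/3}$. Gao and Li (2026) give finite-sample inference with strategic interactions but without individual effects.

The closest work on richer heterogeneity is Zeleneev (2026). He allows an unknown, weakly smooth interaction between multidimensional effects and estimates the coefficients by matching. His method uses a known link, inside which the observables and unobservables are additively separable, and it also recovers the interaction term, which we do not. Kitamura and Laage (2024) drop separability for discrete heterogeneity. We need neither a known link, separability, discreteness nor smoothness in the fixed effects. Our overlap condition is not implied by the assumptions of these papers or of GLX.

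Several ingredients come from elsewhere. Weights that balance latent factors are the basis of synthetic control methods (Abadie, Diamond and Hainmueller, 2010; Arkhangelsky et al., 2021). Learning from a hidden, well-behaved minority is studied by Charikar, Steinhardt and Valiant (2017). Our contradiction is an improvement cycle in the sense of Monderer and Shapley (1996). The lower bound uses the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). Its construction is guided by the relation between tree counts and color refinement (Dvořák, 2010; Grebík and Rocha, 2022).

Section 2 sets out the model. Section 3 develops the identifying argument, the estimator and its error bound. Section 4 gives the lower bound, and Section 5 lists open questions. The Appendix contains the proofs.

## 2 A Nonseparable Model with Fixed Effects of Arbitrary Dimension

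We observe characteristics $X_1,\dots,X_n$ and an undirected network $(D_{ij})$, with $D_{ii}=0$. For $i\ne j$,

$$
\mathbb E\big[D_{ij}\,\big|\,(X_k,A_k)_{k\le n}\big]=\rho\,\phi\big(W_{ij}'\beta_0,A_i,A_j\big), \tag{3}
$$

where:

- $X_i$ lies in $\mathcal X:=[0,1]^p\times\Gamma$, with $p\ge1$ and $\Gamma$ a finite set of discrete characteristics, possibly a singleton. The uniform distribution on $\mathcal X$ is denoted by $\nu$.
- $W_{ij}:=w(X_i,X_j)$ for a known, continuous and symmetric $w:\mathcal X^2\to\mathbb R^d$, with $d\ge2$. We write $T:=\max\|w\|$.
- $\beta_0$ is normalized to lie on the unit sphere $\mathbb S^{d-1}$.
- $A_i$ is unobserved and takes values in an arbitrary measurable space $\mathcal A$.
- $\phi:[-T,T]\times\mathcal A^2\to[0,1]$ is unknown, measurable and symmetric in its last two arguments.
- $\rho\in(0,1]$ is known. Dense networks correspond to $\rho=1$ and sparse ones to $\rho\to0$.

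**Assumption 1 (Monotonicity in the Index).** *$\phi$ is continuous and weakly increasing in its first argument.*

**Assumption 2 (Random Sampling).** *The pairs $(X_i,A_i)$ are i.i.d. Given all of them, the links $(D_{ij})_{i<j}$ are independent.*

**Assumption 3 (Overlap).** *There are $\kappa\in(0,1]$ and a probability measure $\mu$ on $\mathcal A$ such that $\mathbb P((X_i,A_i)\in E)\ge\kappa\,(\nu\otimes\mu)(E)$ for every measurable $E$.*

By Assumption 3, we may generate the sample as follows. Each individual independently joins an unobserved *reference group* $S$ with probability $\kappa$. Members draw $(X_i,A_i)$ from $\nu\otimes\mu$. The others draw from the remainder distribution, which is unrestricted. The measure $\mu$ is unknown. Define

$$
\psi_a(t):=\int\phi(t,a,b)\,\mu(db),\qquad s(a):=\inf_{-T\le t<\tilde t\le T}\frac{\psi_a(\tilde t)-\psi_a(t)}{\tilde t-t}.
$$

Uniform error bounds need the following addition to Assumption 1.

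**Assumption 1′ (Positive Slope).** *For some $\sigma>0$, $s(a)\ge\sigma$ for all $a\in\mathcal A$.*

For a fixed data generating process it will suffice that $s(A_i)>0$ almost surely. This weaker condition holds whenever $\phi$ has a positive derivative in the index that is continuous in the index. An example is model (2) with independent normal shocks and any measurable $u$.

*Remark 1 (Overlap).* If $(X_i,A_i)$ has density $f$ with respect to $\nu\otimes\mu_0$ for some measure $\mu_0$, one may take $\kappa=\int\operatorname{ess\,inf}_xf(x,a)\,\mu_0(da)$ whenever this is positive. Every continuous positive density on $\mathcal X\times\mathbb R^r$ qualifies. Assumption 3 is thus a quantitative counterpart of the common support condition of GLX, although neither implies the other. If the covariates have a larger support, the researcher may choose a box on which overlap is credible, rescale it, and drop the individuals outside it. Some restriction on the dependence between $X_i$ and $A_i$ is necessary, because with $A_i=X_i$ the fixed effects can absorb the index.

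*Remark 2 (Sparsity).* An upper bound $\rho$ of the right order is enough. Overstating it by a constant factor only rescales $\phi$ and $\sigma$.

## 3 Identification and Estimation

### 3.1 Logical Differencing between Two Reference Groups

We begin with an informal version of the argument. For every individual $i$, whether or not she belongs to $S$, and every $k\ne i$,

$$
\mathbb E[D_{ik}\mid X_i,A_i,\,X_k=y,\,k\in S]=\rho\,\psi_{A_i}\big(w(X_i,y)'\beta_0\big). \tag{4}
$$

Suppose that a candidate $\beta$ comes with its own group $\tilde S$, within which everyone's popularity is weakly increasing in the candidate index. Let $M(x,y)$ be the linking rate between members of $S$ with characteristics $x$ and members of $\tilde S$ with characteristics $y$. Two conclusions follow:

- Averaging the candidate's restriction over members of $S$ shows that, for fixed $x$, $M(x,y)$ is weakly increasing in $w(x,y)'\beta$.
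- Averaging (4) over members of $\tilde S$ shows that, for fixed $y$, $M(x,y)$ is strictly increasing in $w(x,y)'\beta_0$.

Take four points $x_1,x_2,y_1,y_2$, and abbreviate $w_{ab}=w(x_a,y_b)$ and $M_{ab}=M(x_a,y_b)$. Suppose that, for some $c_0>0$,

$$
(w_{12}-w_{11})'\beta\le0,\qquad (w_{21}-w_{22})'\beta\le0, \tag{5}
$$

$$
(w_{21}-w_{11})'\beta_0\ge c_0\|\beta-\beta_0\|,\qquad (w_{12}-w_{22})'\beta_0\ge c_0\|\beta-\beta_0\|. \tag{6}
$$

If $\beta\ne\beta_0$, we obtain $M_{11}<M_{21}\le M_{22}<M_{12}\le M_{11}$, which is impossible.

To obtain a rate, we average over many such tetrads. Call a function on $\mathcal X$ or $\mathcal X^2$ *smooth* if it is infinitely differentiable in the continuous coordinates and vanishes near the boundary of the cube. Let $\partial_x$ denote differentiation once in each of the $p$ continuous coordinates of $x$.

**Assumption 4 (Switching Tetrads).** *There are $c_0>0$ and $L<\infty$ such that, for every $\beta\in\mathbb S^{d-1}\setminus\{\beta_0\}$, some random tetrad $(x_1,x_2,y_1,y_2)\in\mathcal X^4$ has the following properties:*

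*(i) it satisfies (5) and (6) almost surely;*

*(ii) each pair $(x_a,y_b)$ has a smooth density $f_{ab}$ with respect to $\nu\otimes\nu$, with $|\partial_xf_{ab}|\le L/|\Gamma|$ and $|\partial_yf_{ab}|\le L/|\Gamma|$.*

This condition involves only the known function $w$ and the value $\beta_0$. The random tetrad is a device of the proof, and the estimator does not use it. Given $\beta$, put

$$
q:=f_{12}+f_{21}-f_{11}-f_{22},\qquad r(y):=\int(f_{11}+f_{22})(x,y)\,\nu(dx).
$$

**Lemma 1 (Identifying Inequalities).** *Let Assumption 4 hold and let $\beta\ne\beta_0$. Let $g:[-T,T]\to\mathbb R$ be continuous, with $g(t)-st$ weakly increasing for some $s\ge0$. Then*

$$
\int q(x,y)\,g\big(w(x,y)'\beta\big)\,\nu(dy)\le0\qquad\text{for every }x\in\mathcal X, \tag{7}
$$

$$
\int q(x,y)\,g\big(w(x,y)'\beta_0\big)\,\nu(dx)\ge s\,c_0\|\beta-\beta_0\|\,r(y)\qquad\text{for every }y\in\mathcal X. \tag{8}
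$$

### 3.2 Sufficient Conditions for Switching Tetrads

Measures of homophily usually depend on the difference between two individuals' characteristics. Suppose that $\Gamma$ is an abelian group and that $w(x,y)=\bar w(x-y)$ for an even function $\bar w$. A categorical variable is covered by coding its categories as a cyclic group.

Call a pair of points $z,\tilde z\in\mathbb R^p\times\Gamma$ a *tie* if:

- $\bar w(z)'\beta_0=\bar w(\tilde z)'\beta_0$;
- $|z_l|+|\tilde z_l|<1$ for each continuous coordinate $l$;
- $\bar w$ is infinitely differentiable in the continuous coordinates near both points, and $\bar w(\cdot)'\beta_0$ has a nonzero gradient at both.

**Assumption 4′ (Rank Condition).** *The function $w$ has the form above, and the vectors $\bar w(\tilde z)-\bar w(z)$, taken over all ties, span the orthogonal complement of $\beta_0$.*

This is the familiar requirement of single-index models that the covariates vary in all directions when the index is held fixed.

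**Lemma 2 (Existence of Switching Tetrads).** *If Assumption 4′ holds at $\beta_0$, then Assumption 4 holds with common constants $(c_0,L)$ at every point of a neighborhood of $\beta_0$ in $\mathbb S^{d-1}$. Hence the constants can be chosen uniformly on any compact set on which Assumption 4′ holds.*

Two leading cases are easy to check.

*Continuous characteristics.* Let $d=p$, and let $w_l(x,y)$ be $|x_l-y_l|$ or $(x_l-y_l)^2$ for each coordinate $l$. Then $\bar w$ is a diffeomorphism near $(1/4,\dots,1/4)$, so Assumption 4′ holds on the whole sphere.

*Additional categorical characteristics.* Append to $p\ge1$ absolute differences an indicator of disagreement for each categorical variable. Assumption 4′ holds if every indicator has a coefficient $\beta_{0,j}$ with $|\beta_{0,j}|<\sum_{l\le p}|\beta_{0,l}|$. To see this, choose $v\in(-1,1)^p$ with $\sum_{l\le p}v_l\beta_{0,l}=-\beta_{0,j}$. For small $\epsilon>0$, put $\tilde z_l=\epsilon+\max(v_l,0)$ and $z_l=\epsilon+\max(-v_l,0)$, and switch on indicator $j$ at $\tilde z$ only. This gives one tie for each indicator, and the continuous coordinates supply the other $p-1$ directions. No covariate needs unbounded support.

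### 3.3 A Reweighting Estimator and Its Rate

Write $x\preceq\bar x$ if the two points have the same discrete part and $x_l\le\bar x_l$ for all $l\le p$. For a finite signed measure $\lambda$ on $\mathcal X$, define the Cramér–von Mises norm by

$$
\|\lambda\|_\nu^2:=\int\lambda(\{x:x\preceq\bar x\})^2\,\nu(d\bar x).
$$

Fix an integer $m\in\{1,\dots,n\}$, and let

$$
\Omega_m:=\Big\{\omega\in[0,1/m]^n:\sum_k\omega_k=1\Big\}.
$$

For $R\in\mathbb R^n$, let $\langle R\rangle_m:=\max_{\omega\in\Omega_m}\sum_i\omega_iR_i$, which is the mean of the $m$ largest entries. With $\delta_x$ the point mass at $x$, the reweighted measures of all individuals and of the neighbors of $i$ are

$$
\hat\nu^\omega:=\sum_k\omega_k\delta_{X_k},\qquad\hat\nu_i^\omega:=\sum_k\omega_kD_{ik}\delta_{X_k}.
$$

The distance of individual $i$ from restriction (4) is

$$
R_i(\beta,\omega):=\inf_g\big\|\hat\nu_i^\omega-g\big(w(X_i,\cdot)'\beta\big)\nu\big\|_\nu ,
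$$

where $g$ ranges over continuous, weakly increasing functions from $[-T,T]$ to $[0,1]$. Our criterion is

$$
\widehat Q(\beta):=\min_{\omega\in\Omega_m}\max\Big\{\rho\|\hat\nu^\omega-\nu\|_\nu,\ \langle R(\beta,\omega)\rangle_m\Big\}.
$$

For each $\beta$ this is a convex problem, because $R_i$ is the distance from a linear function of $\omega$ to a convex set. The search over the sphere is not convex.

Let $\hat\beta$ be any measurable choice with $\widehat Q(\hat\beta)\le\inf_{\mathbb S^{d-1}}\widehat Q+1/n$. One exists because $\widehat Q$ is an infimum of continuous functions of $\beta$, so its infimum can be taken over a countable dense set.

For the analysis, let $\omega^*$ be the uniform weights on $S$, and define

$$
E_i:=\big\|\hat\nu_i^{\omega^*}-\rho\,\psi_{A_i}\big(w(X_i,\cdot)'\beta_0\big)\nu\big\|_\nu,\qquad
\mathcal E:=\max\Big\{\rho\|\hat\nu^{\omega^*}-\nu\|_\nu,\ \langle E\rangle_m\Big\}.
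$$

Under Assumption 1, $\rho\psi_{A_i}$ is an admissible $g$. Therefore

$$
\widehat Q(\beta_0)\le\mathcal E\qquad\text{whenever }|S|\ge m. \tag{9}
$$

The next lemma is the formal version of the contradiction in Section 3.1. It holds sample by sample.

**Lemma 3 (Separation).** *Let Assumptions 1, 3 and 4 hold, and let $\sigma>0$. Suppose that $|S|\ge m$ and that at most $m/(2L)$ individuals have $s(A_k)<\sigma$. Then, for all $\beta\in\mathbb S^{d-1}$,*

$$
\|\beta-\beta_0\|\le\frac{6L}{c_0\sigma\rho}\big(\widehat Q(\beta)+\mathcal E\big).
$$

Although the criterion optimizes over $n$ weights and $n$ functions, sampling error thus needs to be controlled only at the single vector $\omega^*$.

**Lemma 4 (Sampling Error).** *Let Assumptions 1–3 hold, let $\alpha\in(0,1)$, and put $\ell:=\log(4n/(m\alpha))$. Conditionally on any $S$ with $N:=|S|\ge m$, with probability at least $1-\alpha$,*

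$$
\mathcal E\le\sqrt{2\rho\ell/N}+2\ell/N .
$$

With the same $\ell$, define the critical value and confidence set

$$
\tau:=2\sqrt{\frac{\rho\ell}{\kappa n}}+\frac{4\ell}{\kappa n},\qquad
\widehat B:=\{\beta\in\mathbb S^{d-1}:\widehat Q(\beta)\le\tau\}.
$$

**Theorem 1 (Estimation and Inference).** *Let model (3) and Assumptions 1–3 hold, and let $1\le m\le\kappa n/2$.*

*(i) With probability at least $1-\alpha-e^{-\kappa n/8}$, $\beta_0\in\widehat B$.*

*(ii) If Assumptions 1′ and 4 also hold, then with probability at least $1-\alpha-e^{-\kappa n/8}$,*

$$
\sup_{\beta\in\widehat B\cup\{\hat\beta\}}\|\beta-\beta_0\|\le\frac{108L}{c_0\sigma}\sqrt{\frac{\ell}{\kappa n\rho}} .
$$

*(iii) Under the conditions of (ii), for an absolute constant $C$,*

$$
\mathbb E\|\hat\beta-\beta_0\|\le\frac{CL}{c_0\sigma}\sqrt{\frac{\log(4n/m)}{\kappa n\rho}} .
$$

The choice $m=\lfloor\kappa n/2\rfloor$ gives the bound stated in the Introduction. This choice and the confidence set require a value of $\kappa$ for which Assumption 3 holds, and any positive lower bound will do.

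With $m=1$, the estimator needs no knowledge of $\kappa$. For fixed $(c_0,L,\sigma)$, it is then consistent whenever $\kappa n\rho/\log n\to\infty$. In a dense network, a hidden reference group that grows faster than $\log n$ is therefore enough.

For a fixed data generating process, the uniform bound on the slope can be dropped. This accommodates unbounded fixed effects.

**Corollary 1 (Point Identification and Rate).** *Fix $\beta_0$, $\phi$ and the distribution of $(X_i,A_i)$. Let model (3) and Assumptions 1–4 hold, with $s(A_i)>0$ almost surely. If $n\rho\to\infty$ and $m=\lfloor\kappa n/2\rfloor$, then*

$$
\|\hat\beta-\beta_0\|=O_p\big((n\rho)^{-1/2}\big).
$$

*In particular, $\beta_0$ is point identified among structures that satisfy these conditions.*

*Remark 3 (Robustness).* Lemma 3 is deterministic, and $\mathcal E$ depends only on links with an endpoint in $S$. Theorem 1 therefore remains true if the links among individuals outside $S$ are altered in an arbitrary way.

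## 4 A Minimax Lower Bound

A dense network contains about $n^2/2$ observations, and models with scalar fixed effects and a known link permit errors of order $1/n$. We now show that this rate cannot be attained uniformly in the present model.

Fix a set $\mathcal B\subseteq\mathbb S^{d-1}$ with nonempty relative interior on which Assumption 4 holds with common constants. Lemma 2 provides such sets. Let $\mathcal P$ be the class of structures with $\beta_0\in\mathcal B$ that satisfy model (3) and Assumptions 1, 1′, 2 and 3 for given $(n,\rho,\kappa,\sigma)$.

**Theorem 2 (Minimax Risk).** *Suppose that $\sigma\le1/(8T)$, $\kappa\le1/6$ and $\kappa n\rho\ge2$. Then*

$$
\frac{c}{\sqrt{\kappa n\rho}\,\log^2(\kappa n)}\ \le\ \inf_{\tilde\beta}\sup_{\mathcal P}\mathbb E\|\tilde\beta-\beta_0\|\ \le\ C\sqrt{\frac{\log(e/\kappa)}{\kappa n\rho}},
$$

*where the infimum is over all estimators, $c>0$ depends only on $\mathcal B$, and $C$ depends only on $L/(c_0\sigma)$. The lower bound already holds on a subclass in which $A_i$ is finite-dimensional and $\phi(t,a,b)=\frac12+\sigma^*t+h(a,b)$ for a known $\sigma^*$.*

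The proof compares two structures with different coefficients and disjoint reference groups. By Section 3.1, the structures must disagree about the links between these groups. We hide the disagreement at the end of a chain of latent types, so that no small tree of links reveals it. The following lemma supplies the chain.

**Lemma 5 (Kernels with Equal Tree Moments).** *For every integer $K\ge1$, there are a random variable $U$ on $\{0,\dots,K\}$ with $\mathbb P(U=0)\ge1/3$, and functions $H_+,H_-$ on $\{0,\dots,K\}^2$ bounded by $5K^2$ in absolute value, such that:*

*(i) $H_+(0,u)=1$ and $H_-(u,0)=-1$ for all $u$;*

*(ii) for every tree with at most $K$ edges, oriented in any way, and i.i.d. copies $U_i$ of $U$ at its vertices,*

$$
\mathbb E\prod_{i\to j}H_+(U_i,U_j)=\mathbb E\prod_{i\to j}H_-(U_i,U_j).
$$

Each link is a weak signal about the latent types. The network is therefore no more informative than a sparse random subset of stronger signals, and such a subset consists almost entirely of small trees.

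*Remark 4 (The Logarithmic Gap).* We do not know the exact logarithmic factor under Assumption 2. However, the proof of Theorem 1 uses conditional independence only among the links of each single individual. If Assumption 2 is weakened accordingly, then for fixed $\kappa$, and under the other conditions of Theorem 2, the minimax risk has exact order $(n\rho)^{-1/2}$. See Appendix A.8.

## 5 Conclusion

Logical differencing was designed for fixed effects that can be ranked. Under overlap, a positive slope in the index and a condition on the covariates, a version that compares reference groups needs no ranking. It estimates the direction of the homophily coefficient at the rate $(n\rho)^{-1/2}$, with an unknown nonseparable link and fixed effects of any dimension. Under the conditions of Theorem 2, this rate and its dependence on overlap are optimal up to logarithmic factors.

Several questions remain. Our confidence sets are conservative, and we have not derived a limit distribution for $\hat\beta$. We have not treated asymmetric pairwise covariates. Finally, the lower bound uses fixed effects that reveal $X_i$ outside the reference group. It would be useful to know whether a two-sided bound on the density of $A_i$ given $X_i$ permits a faster rate.

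# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Let $h\ge0$ be continuous on $\mathcal X$. The integral of the left side of (7) against $h(x)\nu(dx)$ equals

$$
\mathbb E\Big[h(x_1)\big\{g(w_{12}'\beta)-g(w_{11}'\beta)\big\}+h(x_2)\big\{g(w_{21}'\beta)-g(w_{22}'\beta)\big\}\Big],
$$

which is nonpositive by (5). The integral of the left side of (8) against $h(y)\nu(dy)$ equals

$$
\mathbb E\Big[h(y_1)\big\{g(w_{21}'\beta_0)-g(w_{11}'\beta_0)\big\}+h(y_2)\big\{g(w_{12}'\beta_0)-g(w_{22}'\beta_0)\big\}\Big].
$$

By (6), this is at least

$$
sc_0\|\beta-\beta_0\|\,\mathbb E[h(y_1)+h(y_2)]=sc_0\|\beta-\beta_0\|\int hr\,d\nu .
$$

Both sides of (7) and (8) are continuous in the free variable, $\nu$ has full support, and $h$ is arbitrary. The inequalities therefore hold at every point. ∎

### A.2 Proof of Lemma 2

*Step 1: finitely many ties.* Choose a finite set of ties, closed under exchanging $z$ and $\tilde z$, whose differences $v=\bar w(\tilde z)-\bar w(z)$ span $\beta_0^\perp$. By compactness and continuity, there are $\Delta>0$ and a neighborhood $\mathcal N$ of $\beta_0$ with the following property: for every $b\in\mathcal N$ and every unit vector $\gamma\perp b$, one of these ties has $v'\gamma\le-2\Delta$.

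*Step 2: moving between level sets.* Fix one tie $(z,\tilde z)$, and hold discrete coordinates fixed. Choose a continuous coordinate $l$ in which $\bar w(\cdot)'\beta_0$ has a nonzero derivative at $z$. For $\zeta$ near $z$, put

$$
\Phi_b(\zeta):=\big(\bar w(\zeta)'b,\ \zeta_{-l}-z_{-l}\big)\in\mathbb R^p,
$$

where $\zeta_{-l}$ collects the other continuous coordinates. Define $\tilde\Phi_b$ near $\tilde z$ in the same way, with its own choice of coordinate. At $b=\beta_0$, the two maps have invertible derivatives and equal values at $z$ and $\tilde z$, respectively. By the inverse function theorem with parameters,

$$
\Theta_{b,\epsilon}(\zeta):=\tilde\Phi_b^{-1}\big(\Phi_b(\zeta)+(\epsilon,0,\dots,0)\big)
$$

is a diffeomorphism from a fixed neighborhood of $z$ onto its image, for all $(b,\epsilon)$ near $(\beta_0,0)$. Both it and its inverse are infinitely differentiable jointly in their argument and $(b,\epsilon)$. Moreover, $\Theta_{\beta_0,0}(z)=\tilde z$.

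Shrink $\mathcal N$ to a small compact neighborhood, and take $\epsilon_0>0$ and a closed ball $O$ around $z$ small enough. Then, for all $b\in\mathcal N$, $\epsilon\in[0,\epsilon_0]$ and $\zeta\in O$, the point $\tilde\zeta:=\Theta_{b,\epsilon}(\zeta)$ satisfies

$$
\big(\bar w(\tilde\zeta)-\bar w(\zeta)\big)'b=\epsilon,\qquad\|\bar w(\tilde\zeta)-\bar w(\zeta)-v\|\le\Delta. \tag{10}
$$

*Step 3: a random parallelogram.* Let $\zeta$ have a fixed $C^\infty$ density supported in $O$. Let $\xi$ be independent of $\zeta$, with discrete part zero and with a fixed $C^\infty$ density supported in a small ball around the point with coordinates $(1+z_l-\tilde z_l)/2$. Set

$$
x_1=\xi,\qquad y_1=\xi-\zeta,\qquad x_2=\xi-\zeta+\tilde\zeta,\qquad y_2=\xi+\tilde\zeta .
$$

The continuous coordinates of these points are close to the numbers $(1\pm z_l\pm\tilde z_l)/2\in(0,1)$. After shrinking the neighborhoods again, all four points stay in a compact subset of the open cube. Since $\bar w$ is even,

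$$
w_{11}=w_{22}=\bar w(\zeta),\qquad w_{12}=w_{21}=\bar w(\tilde\zeta).
$$

Each of the four pairs $(x_1,y_1),\dots,(x_2,y_2)$ is a diffeomorphic image of $(\xi,\zeta)$: its difference is $\pm\zeta$ or $\pm\tilde\zeta$, which determines $\zeta$ and then $\xi$. By the change of variables formula, the four densities are smooth, and their derivatives are bounded uniformly over the compact set $\mathcal N\times[0,\epsilon_0]$. There are finitely many ties, so $\mathcal N$, $\epsilon_0$ and $L$ can be chosen common to all of them. This gives Assumption 4(ii).

*Step 4: the inequalities.* Let $b\in\mathcal N$ play the role of the true value, and let $\beta\ne b$. Write $\beta=b\cos\theta+\gamma\sin\theta$, with $\theta\in(0,\pi]$ and a unit vector $\gamma\perp b$. Use a tie with $v'\gamma\le-2\Delta$. Put $c_0:=\min(\Delta,\epsilon_0/\pi)$ and $\epsilon:=c_0\theta$.

Since $\theta\ge\|\beta-b\|$, the equality in (10) gives (6). Also, by (10),

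$$
\big(\bar w(\tilde\zeta)-\bar w(\zeta)\big)'\beta\le c_0\theta\cos\theta-\Delta\sin\theta\le c_0(\theta\cos\theta-\sin\theta)\le0,
$$

which gives (5). The statement about compact sets follows from a finite cover. ∎

### A.3 Proof of Lemma 3

A smooth function $h$ on $\mathcal X$ satisfies

$$
h(x)=(-1)^p|\Gamma|\int\mathbb 1\{x\preceq\bar x\}\,\partial h(\bar x)\,\nu(d\bar x).
$$

Fubini's theorem and the Cauchy–Schwarz inequality then give, for every finite signed measure $\lambda$,

$$
\Big|\int h\,d\lambda\Big|\le|\Gamma|\,\sup|\partial h|\cdot\|\lambda\|_\nu . \tag{11}
$$

Fix $\beta\ne\beta_0$ and write $\delta:=\|\beta-\beta_0\|$. The constant in (11) is at most $4L$ for $q(x,\cdot)$ and $q(\cdot,y)$, and at most $2L$ for $r$. The representation of $h$ also gives $f_{ab}\le L$. Hence $L\ge1$ and $0\le r\le2L$, while $\int r\,d\nu=2$.

Since $m/(2L)<n$, some individual has $s(A_k)\ge\sigma$. As $\psi_{A_k}$ takes values in $[0,1]$, this implies $2T\sigma\le1$. By (6), $c_0\delta\le2T$. Thus

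$$
c_0\sigma\delta\le1. \tag{12}
$$

Let $\omega$ attain the minimum that defines $\widehat Q(\beta)$, and consider

$$
J:=\sum_{i,k}\omega_i^*\,\omega_k\,D_{ik}\,q(X_i,X_k).
$$

*Summing first over $k$.* By (7) and (11), $\int q(X_i,\cdot)\,d\hat\nu_i^\omega\le4L\,R_i(\beta,\omega)$ for each $i$. Since $\omega^*\in\Omega_m$,

$$
J\le4L\sum_i\omega_i^*R_i(\beta,\omega)\le4L\,\widehat Q(\beta).
$$

*Summing first over $i$.* Apply (8) with $g=\rho\psi_{A_k}$, together with (11) and the symmetry of $w$. For each $k$,

$$
\int q(\cdot,X_k)\,d\hat\nu_k^{\omega^*}\ge\rho\,s(A_k)\,c_0\delta\,r(X_k)-4L\,E_k .
$$

Since $D_{ik}=D_{ki}$ and $\omega\in\Omega_m$,

$$
J\ge\rho c_0\delta\sum_k\omega_ks(A_k)r(X_k)-4L\,\mathcal E .
$$

The individuals with $s(A_k)<\sigma$ have total weight at most $1/(2L)$ under $\omega$, and their slopes are nonnegative. Using $r\le2L$ and then (11),

$$
\sum_k\omega_ks(A_k)r(X_k)\ge\sigma\Big(\int r\,d\hat\nu^\omega-1\Big)\ge\sigma\Big(1-\frac{2L\,\widehat Q(\beta)}{\rho}\Big).
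$$

Combining the two bounds on $J$ gives

$$
\rho c_0\sigma\delta\le4L\,\widehat Q(\beta)+4L\,\mathcal E+2L\,(c_0\sigma\delta)\,\widehat Q(\beta).
$$

The lemma follows from (12). ∎

### A.4 Proof of Lemma 4

Condition on $S$ throughout. Fix $i$, and let

$$
N_i:=|S\setminus\{i\}|,\qquad Z_i(\bar x):=\sum_{k\in S\setminus\{i\}}D_{ik}\mathbb 1\{X_k\preceq\bar x\}.
$$

Given $(X_i,A_i)$, the summands are independent. By (4), $Z_i(\bar x)$ is binomial with $N_i$ trials and success probability

$$
\pi_i(\bar x):=\rho\int\mathbb 1\{y\preceq\bar x\}\,\psi_{A_i}\big(w(X_i,y)'\beta_0\big)\,\nu(dy)\le\rho .
$$

Put $Y_i:=\|Z_i-N_i\pi_i\|_{L^2(\nu)}$. Since $0\le N-N_i\le1$, we have $NE_i\le Y_i+1$.

For $\theta>0$, the function $t\mapsto\cosh(\theta\sqrt t)$ is convex on $[0,\infty)$. Jensen's inequality and the binomial moment generating function give

$$
\mathbb Ee^{\theta Y_i}\le2\int\mathbb E\cosh\big(\theta(Z_i-N_i\pi_i)(\bar x)\big)\,\nu(d\bar x)\le2\exp\{N\rho(e^\theta-1-\theta)\}.
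$$

By Jensen's inequality again, $e^{\theta\langle Y\rangle_m}\le m^{-1}\sum_ie^{\theta Y_i}$. For $\theta<3$ we have $e^\theta-1-\theta\le\theta^2/(2(1-\theta/3))$. The usual optimization of the Chernoff bound (Boucheron, Lugosi and Massart, 2013, Section 2.4) yields

$$
\mathbb P\Big(\langle Y\rangle_m>\sqrt{2N\rho\ell}+\ell/3\Big)\le\frac{2n}{m}e^{-\ell}.
$$

The same calculation, applied to the binomial counts $\sum_{k\in S}\mathbb 1\{X_k\preceq\bar x\}$, gives

$$
\mathbb P\Big(N\|\hat\nu^{\omega^*}-\nu\|_\nu>\sqrt{2N\ell}+\ell/3\Big)\le2e^{-\ell}.
$$

The two probabilities sum to at most $(4n/m)e^{-\ell}=\alpha$. Outside these events, $N\mathcal E\le\sqrt{2N\rho\ell}+\ell/3+1$, because $\rho\le\sqrt\rho\le1$. Since $\ell>1$, the lemma follows. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

The size $N=|S|$ is binomial with mean $\kappa n$, so $\mathbb P(N<\kappa n/2)\le e^{-\kappa n/8}$. Given $S$ with $N\ge\kappa n/2\ge m$, Lemma 4 shows that $\mathcal E\le\tau$ with probability at least $1-\alpha$. Part (i) now follows from (9).

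On the same event, $\widehat Q(\hat\beta)\le\tau+1/n\le2\tau$. Write $\Lambda:=L/(c_0\sigma)$ and $\epsilon:=\sqrt{\ell/(\kappa n\rho)}$. By Lemma 3, every $\beta\in\widehat B\cup\{\hat\beta\}$ satisfies

$$
\|\beta-\beta_0\|\le18\Lambda\tau/\rho=18\Lambda(2\epsilon+4\epsilon^2).
$$

If $\epsilon\le1$, this is at most $108\Lambda\epsilon$. If $\epsilon>1$, the bound in (ii) is trivial, because $L\ge1$ and (12) with $\beta=-\beta_0$ give $\Lambda\ge2$. This proves (ii).

The estimator does not depend on $\alpha$. Taking $\alpha=e^{-t}$ in the argument above gives, for every $t>0$,

$$
\mathbb P\Big(\kappa n\rho\,\|\hat\beta-\beta_0\|^2>(108\Lambda)^2\big(\log(4n/m)+t\big),\ N\ge\kappa n/2\Big)\le e^{-t}.
$$

Integrating over $t$ and applying Jensen's inequality,

$$
\mathbb E\|\hat\beta-\beta_0\|\le108\Lambda\sqrt{\frac{\log(4n/m)+1}{\kappa n\rho}}+2e^{-\kappa n/8}.
$$

The last term is at most $6/\sqrt{\kappa n}$, which proves (iii).

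For Corollary 1, choose $\sigma>0$ with $\mathbb P(s(A_i)<\sigma)\le\kappa/(8L)$. By the law of large numbers, at most $m/(2L)$ individuals have $s(A_k)<\sigma$, with probability tending to one. Lemma 3 applies on that event, and the proof of (ii) gives the rate.

Finally, suppose that two such structures generate the same distribution of the data for every $n$. The estimator based on the smaller of their values of $\kappa$ is consistent under both, so their coefficients coincide. ∎

### A.6 Proof of Lemma 5

Let $\mathbb P(U\le k)=(1+1/K)^{k-K}$ for $k=0,\dots,K$. Then $\mathbb P(U=0)>1/e>1/3$, and $\mathbb P(U=k)=\mathbb P(U<k)/K$ for $k\ge1$. Define

$$
\chi_k(u):=\mathbb 1\{u<k\}-K\,\mathbb 1\{u=k\}\quad(1\le k\le K),\qquad\chi_{K+1}:=1,
$$

$$
H_\pm(u,\tilde u):=\sum_{k=1}^K\big[\chi_k(u)\chi_{k+1}(\tilde u)-\chi_{k+1}(u)\chi_k(\tilde u)\big]\pm\chi_1(u)\chi_1(\tilde u).
$$

We have $|\chi_k|\le K$ and $\sum_{k=1}^{K+1}|\chi_k(u)|\le2K$ for every $u$. Hence $|H_\pm|\le5K^2$.

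Since $\chi_k(0)=1$ for all $k$, the sums telescope:

$$
H_+(0,\cdot)=(\chi_{K+1}-\chi_1)+\chi_1=1,\qquad H_-(\cdot,0)=(\chi_1-\chi_{K+1})-\chi_1=-1.
$$

This proves (i).

For (ii), let $\mathcal V_j$ be the algebra of functions that are constant on $\{0,\dots,j\}$, so that $\mathcal V_K\subset\dots\subset\mathcal V_0$ and $\chi_k\in\mathcal V_{k-1}$. For $k\le K$, the function $\chi_k$ has mean zero and vanishes outside $\{0,\dots,k\}$. Thus, if $f\in\mathcal V_j$ with $1\le j\le K$, then $\mathbb E[\chi_k(U)f(U)]=0$ for all $k\le j$. It follows that each of the functions

$$
u\mapsto\mathbb E[H_\pm(u,U)f(U)],\qquad u\mapsto\mathbb E[H_\pm(U,u)f(U)] \tag{13}
$$

is a linear combination of $\chi_j,\dots,\chi_{K+1}$ that does not depend on the sign. In particular, both belong to $\mathcal V_{j-1}$.

Root the tree. For a vertex $i$, let $f_i(u)$ be the expected product of the kernel over the edges below $i$, given $U_i=u$. At a leaf, $f_i=1\in\mathcal V_K$. At any other vertex, $f_i$ is a product of functions of the form (13), one for each child. By induction, if the subtree at $i$ has height $j\le K$, then $f_i$ lies in $\mathcal V_{K-j}$ and does not depend on the sign. The whole tree has height at most $K$, so taking the expectation at the root proves (ii). ∎

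### A.7 Proof of Theorem 2

The upper bound is Theorem 1(iii) with $m=\lfloor\kappa n/2\rfloor\ge\kappa n/4$. We prove the lower bound in four steps.

*Step 1: two structures.* Take an interior point $\bar\beta$ of $\mathcal B$ and a unit vector $\gamma\perp\bar\beta$. Put

$$
K:=\lceil\log_4(6\kappa n)\rceil,\qquad\delta:=\frac{c_1}{K^2\sqrt{\kappa n\rho}},\qquad\beta_\pm:=\frac{\bar\beta\pm\delta\gamma}{\sqrt{1+\delta^2}}.
$$

Here $c_1\in(0,1/60]$ is small enough that $\beta_\pm\in\mathcal B$ whenever $\delta\le c_1$.

Give each individual three independent attributes: characteristics $X_i\sim\nu$, a level $U_i$ distributed as in Lemma 5, and a side $V_i\in\{1,-1,0\}$ with probabilities $3\kappa$, $3\kappa$ and $1-6\kappa$. Call $ij$ a *cross pair* if $V_i=1$ and $V_j=-1$. For cross pairs, set $G_{ij}^\pm=G_{ji}^\pm:=H_\pm(U_i,U_j)$. For all other unordered pairs, set $G_{ij}^\pm:=\operatorname{sgn}(V_i+V_j)$. Under $\mathbb P_\pm$, links are conditionally independent with probabilities

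$$
\rho\Big(\tfrac12+\sigma W_{ij}'\bar\beta+\sigma\delta\,G_{ij}^\pm\,W_{ij}'\gamma\Big). \tag{14}
$$

We check that $\mathbb P_\pm$ belongs to $\mathcal P$ with coefficient $\beta_\pm$. Under $\mathbb P_\pm$, let $A_i$ equal a distinguished point $*$ if $(V_i,U_i)=(\pm1,0)$, and let $A_i:=(V_i,U_i,X_i)$ otherwise. By Lemma 5(i) and the definition of $G^\pm$, we have $G_{ij}^\pm=\pm1$ whenever $A_i=*$ or $A_j=*$. Therefore

$$
h_\pm(A_i,A_j):=\sigma\delta\,(G_{ij}^\pm\mp1)\,W_{ij}'\gamma
$$

is a well-defined symmetric function of the fixed effects: it is zero if either is $*$, and otherwise the fixed effects determine all of its terms. Thus (14) is model (3) with coefficient $\beta_\pm$ and

$$
\phi_\pm(t,a,b)=\tfrac12+\sigma\sqrt{1+\delta^2}\;t+h_\pm(a,b).
$$

Since $\sigma T\le1/8$ and $K^2\delta\le1/60$, this function takes values in $[1/4,3/4]$. Its slope is at least $\sigma$ and is the same for both signs. Finally, the event $A_i=*$ is independent of $X_i$ and has probability at least $\kappa$. Assumption 3 therefore holds with $\mu$ the point mass at $*$.

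*Step 2: one link is a weak signal.* For a random element $Y$, write $\mathrm{KL}(Y)$ for the Kullback–Leibler divergence of its law under $\mathbb P_+$ from its law under $\mathbb P_-$, conditionally on $(X_i,V_i)_{i\le n}$. These conditioning variables have the same law under both structures. Given them, the links of non-cross pairs also have the same law and are independent of the cross links. The divergence between the two laws of the observed data is therefore at most $\mathbb E\,\mathrm{KL}(D_{\mathrm{cross}})$, where $D_{\mathrm{cross}}$ collects the cross links.

Generate the cross links in two stages. First, given the levels, draw independent signs $B_{ij}\in\{-1,1\}$ with means $H_\pm(U_i,U_j)/(10K^2)\in[-1/2,1/2]$. Then draw the links independently with probabilities

$$
\rho\big(\tfrac12+\sigma W_{ij}'\bar\beta\big)+\epsilon_{ij}B_{ij},\qquad\epsilon_{ij}:=10K^2\rho\sigma\delta\,W_{ij}'\gamma .
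$$

These probabilities lie in $[\rho/4,3\rho/4]$. The procedure reproduces (14), and its second stage is the same under both structures.

Consider any two laws for $B_{ij}$, with means $b_+$ and $b_-$. By Pinsker's inequality, their divergence is at least $(b_+-b_-)^2/2$. The divergence between the induced laws of $D_{ij}$ is at most their chi-squared divergence, which is at most $16\epsilon_{ij}^2(b_+-b_-)^2/\rho$. Passing from $B_{ij}$ to $D_{ij}$ therefore multiplies the divergence by at most

$$
32\epsilon_{ij}^2/\rho\le50K^4\rho\delta^2\le\eta:=\frac1{72\kappa n}.
$$

*Step 3: percolation.* This step is the erasure comparison of Polyanskiy and Wu (2020), which we prove in the form needed. Let $Y$ be any collection of signs and links of cross pairs other than $ij$. Given $B_{ij}$, the link $D_{ij}$ is independent of $Y$. The chain rule, with Step 2 applied conditionally on $Y$, gives

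$$
\mathrm{KL}(Y,D_{ij})-\mathrm{KL}(Y)\le\eta\,\big[\mathrm{KL}(Y,B_{ij})-\mathrm{KL}(Y)\big].
$$

Equivalently,

$$
\mathrm{KL}(Y,D_{ij})\le(1-\eta)\,\mathrm{KL}(Y)+\eta\,\mathrm{KL}(Y,B_{ij}).
$$

Applying this to the cross pairs one at a time yields

$$
\mathrm{KL}(D_{\mathrm{cross}})\le\mathbb E_F\,\mathrm{KL}\big((B_{ij})_{ij\in F}\big),
$$

where the random graph $F$ contains each cross pair independently with probability $\eta$.

Different components of $F$ involve different levels, so their signs are independent and their divergences add. Call a component *good* if it is a tree with at most $K$ edges.

The law of a vector of signs is determined by the expectations of products over subsets of its coordinates. In a good component, each such expectation factors over the trees of a subforest. By Lemma 5(ii), it is the same under both structures, so a good component contributes zero.

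In any component with $j$ edges, each sign pattern has probability between $(1/4)^j$ and $(3/4)^j$ under both structures. The component therefore contributes at most $j\log3$.

*Step 4: counting components.* We now average over the sides as well as $F$. A given connected graph with $v\ge2$ vertices and $j$ edges is contained in $F$ with probability at most $(6\kappa)^v\eta^j$. Note that $6e\kappa n\eta=e/12\le1/4$. By Cayley's formula, the expected number of components with $v$ vertices is at most

$$
(en/v)^v\,v^{v-2}\,(6\kappa)^v\,\eta^{v-1}\le6e\kappa n\,4^{-(v-1)}v^{-2}.
$$

A component with a cycle contains a spanning tree and one more edge. The expected number of such components with $v$ vertices is therefore at most

$$
(en/v)^v\,v^{v-2}\,v^2\,(6\kappa)^v\,\eta^v\le4^{-v}.
$$

Since $F$ is bipartite, a component with $v$ vertices has at most $v^2/4$ edges, and a cycle requires $v\ge4$. A component that is not good has a cycle or at least $K+2$ vertices. Using $4^K\ge6\kappa n$, we obtain

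$$
\mathbb E\,\mathrm{KL}(D_{\mathrm{cross}})\le\frac{\log3}{4}\Big(6e\kappa n\sum_{v\ge K+2}4^{-(v-1)}+\sum_{v\ge4}v^24^{-v}\Big)\le\frac{\log3}{4}\Big(\frac e3+0.11\Big)<\frac12 .
$$

By Pinsker's inequality, the total variation distance between the two laws of the data is at most $1/2$. Every estimator $\tilde\beta$ therefore satisfies

$$
\mathbb E_+\|\tilde\beta-\beta_+\|+\mathbb E_-\|\tilde\beta-\beta_-\|\ge\tfrac12\|\beta_+-\beta_-\|\ge\delta/2 .
$$

The larger of the two risks is at least $\delta/4$. Since $\kappa n\ge2$, the integer $K$ is at most an absolute constant times $\log(\kappa n)$, and the lower bound follows. ∎

### A.8 Proof of the Claim in Remark 4

The only independence of links used in Lemma 4 is that of $(D_{ik})_{k\ne i}$ for one $i$ at a time. The upper bound is therefore unchanged.

For the lower bound, let $A_i$ be constant and $X_i\sim\nu$. Define $\beta_\pm$ as in Appendix A.7, now with $\delta:=c_1(n\rho)^{-1/2}$. Independently of the characteristics, draw i.i.d. variables $\zeta_0,\dots,\zeta_{n-1}\in\{-1,0,1\}$ with $\mathbb E|\zeta_0|=\rho$ and $\mathbb E\zeta_0=\pm\rho\delta$. Given these variables and the characteristics, link each pair $ij$ independently with probability

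$$
|\zeta|\big(\tfrac12+\sigma W_{ij}'\bar\beta\big)+\sigma\zeta\,W_{ij}'\gamma,\qquad\zeta:=\zeta_{(i+j)\bmod n}.
$$

Model (3) holds with coefficient $\beta_\pm$ and a linear link of slope at least $\sigma$. The links of one individual use distinct variables $\zeta$, so they are independent given the characteristics.

The divergence between the two laws of the data is at most that between the laws of $(\zeta_0,\dots,\zeta_{n-1})$, which is

$$
n\rho\,\delta\log\frac{1+\delta}{1-\delta}\le3c_1^2<\frac12 .
$$

The final argument of Appendix A.7 then gives a risk of at least $\delta/4$. ∎
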